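\documentclass[letterpaper, 11pt, reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm, mathtools, dsfont}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\dn}{\bigtriangledown}
\newcommand{\up}{\triangle}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Extremal Steklov--Neumann eigenvalues at high frequency: a universal Weyl law and the cost of a Neumann set}
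\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35P20, 35P15, 49R05, 42B37, 47A55}
\keywords{Steklov--Neumann eigenproblem, extremal eigenvalues, Weyl's law, spectral shift function, decoupling}

\begin{abstract}
Let $\Omega\subset\R^{d+1}$ be a bounded smooth domain whose boundary carries the Neumann condition on a fixed fraction $\eps\in(0,1)$ of its measure and the Steklov condition on the rest. We show that the infimum and the supremum of the $k$-th eigenvalue over all such partitions obey Weyl laws as $k\to\infty$, with constants that depend only on $d$ and $\eps$. In the plane, a Neumann set adapted to a large index $k$ raises the $k$-th eigenvalue by a factor of only $1+O(\eps^3)$. Our main theorem is that this cannot happen for $d\ge2$. For all large $k$, every measurable Neumann set of fraction $\eps$ raises the $k$-th eigenvalue by a factor of at least $1+c\eps$, with $c=c(d)>0$, and the linear order is optimal. The proof combines a matrix Pr\"ufer transformation with a new Fourier extension estimate for operator-valued paths of bounded variation. It also applies to bounded, compactly supported, nonnegative potentials and to smooth Dirichlet obstacles in $\R^d$, $d\ge2$: at almost every positive energy, their spectral shift function is at least a dimensional constant times its semiclassical value.
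\end{abstract}

\maketitle

\section{Introduction}
Let $d\ge1$ and let $\Omega\subset\R^{d+1}$ be a bounded connected open set with smooth boundary $\Gamma$. A measurable partition $\Gamma=\Gamma_S\sqcup\Gamma_N$ with $|\Gamma_S|>0$ defines the Steklov--Neumann (S-N) eigenproblem
\begin{equation}\label{e:SN}
\Delta u=0\ \text{ in }\Omega,\qquad \partial_\nu u=\sigma u\ \text{ on }\Gamma_S,\qquad \partial_\nu u=0\ \text{ on }\Gamma_N .
\end{equation}
We write its eigenvalues, with multiplicity, as $0=\sigma_0(\Gamma_S)<\sigma_1(\Gamma_S)\le\cdots$. For $\alpha\in(0,1)$ and $k\ge1$, put
\begin{equation}\label{e:EEP}
\sigma^\dn_{k,\alpha}=\inf_{|\Gamma_S|=\alpha|\Gamma|}\sigma_k(\Gamma_S),
\qquad
\sigma^\up_{k,\alpha}=\sup_{|\Gamma_S|=\alpha|\Gamma|}\sigma_k(\Gamma_S).
\end{equation}
Throughout, $\eps=1-\alpha$ is the Neumann fraction.

These extremal problems go back to a question of Nigam \cite[Problem 4.1]{AimPL}. Kao, Osting, Tan, and Viator \cite{KOTV} studied them in the plane and found two phenomena on the disk. First, their computations indicate that for large $k$ the extremal values differ from the prediction of Weyl's law by constant factors. Second, a Neumann set can be hidden. For odd $k$, short Neumann arcs around the boundary zeros of an eigenfunction leave $\sigma_k$ unchanged to first order in $\eps$ \cite[Section 3.2]{KOTV}. We ask what becomes of these phenomena on a general domain in any dimension, including the physical case $\Omega\subset\R^3$. We show that the constant factors always exist and do not depend on the domain, and that at high frequency hiding is possible only in the plane.

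Several recent works concern \eqref{e:EEP} and related problems. In \cite{Sun}, Sun proved that two antipodal arcs minimize $\sigma_1$ on the disk, disproved the minimization conjecture of \cite{KOTV} at even indices for $\alpha$ near $1$, and obtained sharp asymptotics for the minima on the disk as $\alpha\to1$ with $k$ fixed. In \cite{KM}, Kao and Mohammadi optimized Steklov eigenvalues over densities bounded away from zero. In \cite{HPP}, Humbert, Petrides, and Premoselli studied a Weyl law for the minimal eigenvalues of the conformal Laplacian.

For large $k$, the problem is close to that of perturbing a Fermi sea. In \cite{FLLS}, Frank, Lewin, Lieb, and Seiringer proved a Lieb--Thirring inequality at positive density, which holds for $d\ge2$ and fails for $d=1$. It controls the spectral shift integrated over all energies below a given one, whereas a single eigenvalue requires control at a single energy. In \cite{Pushnitski}, Pushnitski gave pointwise upper bounds for the spectral shift function. Lower bounds on eigenvalue shifts follow from quantitative unique continuation \cite{NTTV} when the perturbation is equidistributed on a prescribed scale. No such assumption is available in \eqref{e:EEP}.

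\subsection*{Weighted Steklov eigenvalues and Weyl's law}
For a nonzero density $0\le\rho\in L^\infty(\Gamma)$, let $\lambda_k(\rho)$, $k\ge0$, be the min--max values on $H^1(\Omega)$ of $\int_\Omega|\nabla u|^2/\int_\Gamma\rho|u|^2$. Thus $\sigma_k(\Gamma_S)=\lambda_k(\one_{\Gamma_S})$. Let $\calA_\alpha$ be the set of densities $0\le\rho\le1$ with mean $\alpha$. Then
\begin{equation}\label{e:relax}
\sigma^\dn_{k,\alpha}=\inf_{\rho\in\calA_\alpha}\lambda_k(\rho),\qquad
\sigma^\up_{k,\alpha}=\sup_{\rho\in\calA_\alpha}\lambda_k(\rho).
\end{equation}
This is \cite[Theorem 1.3]{KOTV} in the plane, and the reason is the same in every dimension. Indicators are weak$^*$ dense in $\calA_\alpha$. Since the trace is compact, weak$^*$ convergence of densities makes $\int_\Gamma\rho|u|^2$ converge uniformly on bounded subsets of $H^1(\Omega)$, and so the eigenvalues converge.

Let $N(\lambda;\rho)=\#\{k\ge0\colon\lambda_k(\rho)<\lambda\}$, and let $w_d$ be $(2\pi)^{-d}$ times the volume of the unit ball of $\R^d$. For a \emph{fixed} density, Weyl's law states that $N(\lambda;\rho)\sim w_d\lambda^d\int_\Gamma\rho^d$; see \cite{Agranovich}. In particular, the pure Steklov eigenvalues satisfy
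\[
\sigma_k(\Gamma)\sim\sigma_k^W\coloneqq\Big(\frac{k}{w_d|\Gamma|}\Big)^{1/d}.
\]
This law is not uniform in $\rho$. It does not apply to extremal densities, which depend on $k$ and may have structure at every scale down to the wavelength.

\subsection*{Main results}
The extremal eigenvalues have a Weyl law of their own.

\begin{thm}(Extremal Weyl law)\label{t:Weyl}
For every $d\ge1$ and $\alpha\in(0,1)$, there are constants $1\le C_d^\dn(\alpha)\le C_d^\up(\alpha)<\infty$ such that, for every bounded smooth domain $\Omega\subset\R^{d+1}$,
\[
\lim_{k\to\infty}\frac{\sigma^\dn_{k,\alpha}}{\sigma_k^W}=C_d^\dn(\alpha),
\qquad
\lim_{k\to\infty}\frac{\sigma^\up_{k,\alpha}}{\sigma_k^W}=C_d^\up(\alpha).
\]
They satisfy $C_d^\dn(\alpha)\le\alpha^{-1/d}$ and $C_d^\up(\alpha)\ge\alpha^{-1}$.
\end{thm}

The proof, in Section~\ref{s:Weyl}, uses localization in the manner of Birman and Solomyak \cite{BS} and a subadditivity argument like the one behind the Weyl law for the volume spectrum \cite{LMN}. Our main theorem concerns the size of these constants.

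\begin{thm}(Cost of a Neumann set)\label{t:cost}
Let $\alpha\in(0,1)$ and $\eps=1-\alpha$.
\begin{enumerate}
\item (Minimum, $d\ge2$) There is $c_d\in(0,1)$, depending only on $d$, such that
\[
(1-c_d\,\eps)^{-1/d}\ \le\ C_d^\dn(\alpha)\ \le\ (1-\eps)^{-1/d}.
\]
\item (Minimum, $d=1$) We have $C_1^\dn(\alpha)\le\pi/(\pi\alpha+\sin\pi\alpha)=1+O(\eps^3)$.
\item (Maximum, $d\ge2$) If $\eps<1/(2d)$, then $(1-\eps)^{-1}\le C_d^\up(\alpha)\le(1-2d\eps)^{-1/d}$.
\end{enumerate}
\end{thm}

The substance is the lower bound in (1); the other bounds are much simpler and serve for comparison. It implies that for $d\ge2$ there is $k_0=k_0(\Omega,\alpha)$ such that
\[
\sigma_k(\Gamma_S)\ \ge\ \Big(1+\frac{c_d}{d}\,\frac{|\Gamma_N|}{|\Gamma|}\Big)\,\sigma_k(\Gamma)
\]
for all $k\ge k_0$ and all measurable partitions with $|\Gamma_S|=\alpha|\Gamma|$. By (2), this is false in the plane. We do not determine the best value of $c_d$.

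The lower bound follows from a more precise fact. For densities close to a constant, Weyl's law is uniform, with an error that is small compared with the \emph{mass} of the perturbation.

\begin{thm}(Uniform Weyl law)\label{t:uniform}
Let $d\ge2$ and $\delta>0$. There is $\eta=\eta(d,\delta)\in(0,\frac12)$ such that, for every bounded smooth domain $\Omega\subset\R^{d+1}$ and every measurable $\rho$ with $|\rho-1|\le\eta$,
\[
\Big|\frac{N(\lambda;\rho)}{w_d\lambda^d}-\int_\Gamma\rho^d\Big|\ \le\ \delta\int_\Gamma|\rho-1|+o(1)
\qquad\text{as }\lambda\to\infty .
\]
The term $o(1)$ depends on $\Omega$ and $\delta$, but not on $\rho$.
\end{thm}

It is essential that $\eta$ does not depend on how sparse the support of $\rho-1$ is. Theorems~\ref{t:cost} and~\ref{t:uniform} are proved in Section~\ref{s:torus}. We reduce them to a Schr\"odinger operator $-\Delta-1+V$ on a large torus and treat one coordinate $t$ as time. A matrix Pr\"ufer transformation writes the number of negative eigenvalues as the linearized Weyl term plus a backscattering term $\int VF$. The function $F$ is built from a unitary matrix $S(t)$ that depends nonlinearly on $V$. We use only one further property of this matrix: its total variation in trace norm is at most $C\int|V|$.

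To state the estimate for $F$, let $n=d-1$, $D=-i\nabla$, and $\kappa(p)=\sqrt{1-|p|^2}$. We identify a trace class operator $X$ on $L^2(\R^n)$ with its kernel $X(y,z)$. Its operator, trace, and Hilbert--Schmidt norms are $\|X\|$, $\|X\|_1$, and $\|X\|_2$. We say that $X$ has \emph{frequencies in} a subset of $\R^{2n}$ if the Fourier transform of its kernel is supported there. A \emph{path} is a Lipschitz map $S$ from $\R$ to the trace class with
\[
\|S(t)\|\le1,\qquad \lim_{|t|\to\infty}\|S(t)\|_1=0,\qquad \Var(S)\coloneqq\int_\R\|\dot S(t)\|_1\,dt<\infty .
\]

\begin{thm}(Extension estimate for paths)\label{t:ext}
Let $n\ge1$ and let $K\subset\R^n$ be a closed ball of radius less than $1$ centered at the origin. For a compactly supported path $S$ with frequencies in $K\times K$, put
\[
F[S](t,y)=\big(e^{it(\kappa(D_y)+\kappa(D_z))}S(t)\big)(y,y).
\]
Then $\displaystyle\int_{\R^{1+n}}|F[S]|^6\,dt\,dy\le C_K\Var(S)$.
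\end{thm}

Theorem~\ref{t:ext} is proved in Section~\ref{s:ext}. For operators that do not depend on $t$, related estimates on the diagonal of a kernel are due to Klainerman and Machedon \cite{KlM} and to Frank and Sabin \cite{FS}. Approximating $S$ by step functions at all dyadic scales would cost a logarithm, which would spoil the linear order in Theorem~\ref{t:cost}. We avoid this loss by testing $S$ against the solution of a damped two-particle equation. The argument also uses an interaction Morawetz identity in the spirit of \cite{CKSTT,PV}, the Whitney decomposition of \cite{TVV}, and the decoupling theorem of Bourgain and Demeter \cite{BD}.

The Schr\"odinger estimate has a consequence in scattering theory. Let $H=-\Delta+V$ on $\R^d$, where $V\ge0$ is bounded and compactly supported. We also allow a \emph{smooth Dirichlet obstacle}: $V=+\infty$ on a compact set $\mathcal O$ with smooth boundary and $V=0$ elsewhere. In that case $e^{-sH}$ is extended by zero on $\mathcal O$. The spectral shift function $\xi\ge0$ is characterized by
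\[
\tr(e^{s\Delta}-e^{-sH})=s\int_0^\infty e^{-sE}\xi(E)\,dE,\qquad s>0.
\]

\begin{thm}(Spectral shift)\label{t:ssf}
Let $d\ge2$. There is $c_d'>0$, depending only on $d$, such that for every $V$ as above and almost every $E>0$,
\[
\xi(E)\ \ge\ c_d'\,E^{d/2-1}\int_{\R^d}\min\{V,E\}\,dx .
\]
In particular, $\xi(E)\ge c_d'\,|\mathcal O|\,E^{d/2}$ for a smooth Dirichlet obstacle of any shape.
\end{thm}

The right-hand side is comparable to the semiclassical value $w_d\int\big(E^{d/2}-(E-V)_+^{d/2}\big)\,dx$.

\subsection*{Outline}
Section~\ref{s:Weyl} transplants the problem to flat models and proves Theorem~\ref{t:Weyl}. Section~\ref{s:ext}, which can be read independently, proves Theorem~\ref{t:ext}. Section~\ref{s:torus} treats the torus and proves Theorems~\ref{t:cost} and~\ref{t:uniform}. Theorem~\ref{t:ssf} is derived in Appendix~\ref{a:ssf}.

\section{Proof of Theorem~\ref{t:Weyl}}\label{s:Weyl}
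By scaling, we assume $|\Gamma|=1$. We compare four \emph{geometries} $X$. Each consists of a flat manifold $M$ and a part $\Sigma$ of its boundary with $|\Sigma|=1$:
\begin{itemize}
\item $X=\Omega$: the domain $\Omega$, with $\Sigma=\Gamma$;
\item $X=\mathrm T$: the half-cylinder $(\R/\Z)^d\times(0,\infty)$, with $\Sigma$ its boundary;
\item $X=\mathrm N$: the cube $(0,1)^{d+1}$, with $\Sigma$ its bottom face;
\item $X=\mathrm D$: the same cube, with test functions required to vanish on the other faces.
\end{itemize}
For bounded $q\ge0$ on $\Sigma$, let $\ind_X(q)$ be the largest dimension of a space of $H^1$ test functions on which $\int_M|\nabla u|^2-\int_\Sigma q|u|^2$ is negative definite. Then $N(\lambda;\rho)=\ind_\Omega(\lambda\rho)$. By separation of variables, $\ind_{\mathrm T}(q)$ is the number of negative eigenvalues of $|D|-q$ on $(\R/\Z)^d$.

\begin{lem}\label{l:transplant}
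Let $X$ and $Y$ be geometries.
\begin{enumerate}
\item[(a)] For compact $\Sigma'\subset\Sigma_X$, we have $\limsup_{\lambda\to\infty}\lambda^{-d}\ind_X(\lambda\one_{\Sigma'})\le C_X|\Sigma'|$.
\item[(b)] For every $\delta\in(0,1)$ there are $\lambda_0$ and a measure-preserving bijection $\phi\colon\Sigma_Y\to\Sigma_X$, defined up to null sets, such that for all $0\le\rho\le2$ and $\lambda\ge\lambda_0$,
\[
\ind_Y\big((1-\delta)\lambda\,\rho\circ\phi\big)-\delta\lambda^d\ \le\ \ind_X(\lambda\rho)\ \le\ \ind_Y\big((1+\delta)\lambda\,\rho\circ\phi\big)+\delta\lambda^d .
\]
\end{enumerate}
\end{lem}

\begin{proof}
{\bf (a)} Let $r=c/\lambda$. Cover $\Sigma'$ by the bases of at most $Cr^{-d}|\{s\in\Sigma\colon\dist(s,\Sigma')<Cr\}|$ subsets of $M$ with bounded overlap, each uniformly bi-Lipschitz to a cube of side $r$. If $u$ has mean zero on each subset, the trace and Poincar\'e inequalities give $\int_{\Sigma'}|u|^2\le Cr\int_M|\nabla u|^2$. For small $c$, the index is therefore at most the number of subsets.

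{\bf (b)} Fix a small $\gamma>0$. Cover all of $\Sigma_X$, except for measure $\gamma/2$, by finitely many disjoint coordinate patches in which the metric has determinant one and is $\gamma$-close to the Euclidean metric. For small $h$, pack these patches with cubes of side $h$ and extend along the inner normal. We obtain $J=\lfloor(1-\gamma)h^{-d}\rfloor$ disjoint cells $M_i\subset M$. Each is a $(1+C\gamma)$-bi-Lipschitz image of $(0,h)^{d+1}$, and the open bottom face is mapped onto a set $\Sigma_i\subset\Sigma_X$ with preservation of measure.

Pull $q=\lambda\rho$ back to these $J$ flat cubes. Let $I(q)$ be the sum of their indices, with Dirichlet conditions off the bottom faces. Extension by zero gives
\begin{equation}\label{e:lowerI}
I\big((1-C\gamma)q\big)\le\ind_X(q).
\end{equation}
For the reverse bound, choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$. We require that $\chi_1$ have compact support in $\bigcup_i(M_i\cup\Sigma_i)$ and that $\chi_2|_\Sigma$ be supported in a compact set $\Sigma'$ with $|\Sigma'|\le2\gamma$. The gradients $\nabla\chi_j$ have bounded support. Hence, by Rellich's theorem,
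\[
\sum_{j=1}^2\int_M|\nabla(\chi_ju)|^2=\int_M|\nabla u|^2+\sum_{j=1}^2\int_M|\nabla\chi_j|^2|u|^2\le(1+\gamma)\int_M|\nabla u|^2
\]
on a subspace whose codimension $m_0$ is finite and independent of $q$. The map $u\mapsto(\chi_1u,\chi_2u)$ is injective. Using (a), we get for large $\lambda$
\begin{equation}\label{e:upperI}
\ind_X(q)\le m_0+I\big((1+C\gamma)q\big)+\ind_X(4\lambda\one_{\Sigma'})\le I\big((1+C\gamma)q\big)+C\gamma\lambda^d .
\end{equation}

Make the same construction in $Y$ with the same $h$. Let $\phi$ match the bases of corresponding cells through their coordinates. The two remainders have equal measure, and between them we let $\phi$ be any measure isomorphism. Then $q$ and $q\circ\phi$ have the same pullbacks. The claim follows from \eqref{e:lowerI} and \eqref{e:upperI} for $X$ and $Y$, once $\gamma$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Weyl}.]
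With $\calA_\alpha$ now defined on the bottom face of the cube, put
\[
f(\lambda)=\min_{\rho\in\calA_\alpha}\ind_{\mathrm N}(\lambda\rho),\qquad g(\lambda)=\max_{\rho\in\calA_\alpha}\ind_{\mathrm D}(\lambda\rho).
\]
Both functions are nondecreasing, and they are $O(\lambda^d)$ by Lemma~\ref{l:transplant}(a). Divide the bottom layer of the cube into $m^d$ cubes of side $1/m$, and place a scaled copy of the same density under each. Dirichlet--Neumann bracketing gives $f(m\lambda)\le m^df(\lambda)$ and $g(m\lambda)\ge m^dg(\lambda)$. Together with monotonicity, this shows that $\lambda^{-d}f(\lambda)$ converges to its infimum $a_-$ and that $\lambda^{-d}g(\lambda)$ converges to its supremum $a_+$. By Lemma~\ref{l:transplant}(b), in every geometry $X$,
\begin{equation}\label{e:limits}
\lambda^{-d}\min_{\rho\in\calA_\alpha}\ind_X(\lambda\rho)\to a_-,\qquad
\lambda^{-d}\max_{\rho\in\calA_\alpha}\ind_X(\lambda\rho)\to a_+ .
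\end{equation}

We next bound these limits. On the torus, $\rho\le1$ gives $a_+\le w_d$, and the constant density gives $a_-\le\alpha^dw_d$. Since $|D|-\lambda\rho\ge-\lambda$, testing with plane waves gives
\[
\lambda\ind_{\mathrm T}(\lambda\rho)\ge\tr\big(|D|-\lambda\rho\big)_-\ge\sum_{p\in2\pi\Z^d}(\alpha\lambda-|p|)_+ ,
\]
so $a_->0$. Lemma~\ref{l:transplant}(b) also gives $\ind_{\mathrm D}(\lambda)\sim w_d\lambda^d$. Taking $\rho=1$ under $\lfloor\alpha m^d\rfloor$ of the small cubes and letting $m\to\infty$, we find $a_+\ge\alpha w_d$.

Finally, $\lambda_k(\rho)<\lambda$ if and only if $N(\lambda;\rho)>k$. Hence \eqref{e:relax} and \eqref{e:limits} prove the theorem with
\begin{equation}\label{e:constants}
C_d^\dn(\alpha)=(w_d/a_+)^{1/d},\qquad C_d^\up(\alpha)=(w_d/a_-)^{1/d}.\qedhere
\end{equation}
\end{proof}

\section{Proof of Theorem~\ref{t:ext}}\label{s:ext}
We write $\ip{X,Y}$ for the inner product of kernels in $L^2(\R^{2n})$, and $\ip{s}=(1+|s|^2)^{1/2}$. Recall that $|\ip{X,Y}|\le\|X\|_1\|Y\|$, and that $\|X\|$ is the supremum of $|\ip{X,u\otimes u'}|$ over unit vectors $u,u'$. Applying a contraction to a kernel in the variable $y$, or in the variable $z$, increases none of its three norms.

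We begin with two wave packets that travel at different velocities.

\begin{lem}\label{l:trans}
Let $B=\{p\in\R^n\colon|p|\le\sqrt n\}$, and let $\mathcal G$ be a bounded set of real functions in the Schwartz space. There are $A\ge2$ and $C$, depending only on $n$ and $\mathcal G$, with the following property. Let $g,h\in\mathcal G$, let $v,v'\in\R^n$ satisfy $|v-v'|\ge A$, and put
\[
H=v\cdot D_y+g(D_y)+v'\cdot D_z+h(D_z).
\]
If $S$ is a path with frequencies in $B\times B$, then $f(t,y)=(e^{itH}S(t))(y,y)$ satisfies $\|f\|_{L^6}^6\le C\Var(S)$.
\end{lem}

\begin{proof}
Fix a real even Schwartz function $\chi$ with $\hat\chi=1$ on $B$, and write $\chi_x=\chi(\cdot-x)$. Then $f(t,x)=\ip{e^{itH}S(t),\chi_x\otimes\chi_x}$, so $|f|\le C$.

Let $\varphi\in C_c^\infty(\R^{1+n})$ satisfy $|\varphi|\le1$, and put $m=\int|\varphi|$. Define
\[
R(t)=\int\varphi(t,x)\,\chi_x\otimes\chi_x\,dx,\qquad
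\mu(t,\cdot)=|\varphi(t,\cdot)|*\ip{\cdot}^{-n-1}.
\]
Then $\int f\bar\varphi=\int\ip{e^{itH}S(t),R(t)}\,dt$ and $\iint\mu=Cm$. Let $\mathsf M$ denote multiplication by $\mu(t,y)+\mu(t,z)$. For a parameter $\gamma>0$, let $\beta(t)\in L^2(\R^{2n})$ solve
\begin{equation}\label{e:beta}
\dot\beta=iH\beta-\gamma\,\mathsf M\beta+R,\qquad\beta(t)=0\ \text{ for }t\text{ near }-\infty .
\end{equation}
The function $\mu$ is continuous in $t$ and has bounded spatial derivatives of all orders. So the Dyson series converges in every Sobolev space, which justifies the computations below.

\smallskip
\noindent\emph{Step 1: the operator norm of $\beta$.}
Since $|\chi*u|^2\le C\,|\chi|*|u|^2$, the Cauchy--Schwarz inequality gives
\[
|\ip{R(t),u\otimes u'}|\le C\,\|\mu(t)^{1/2}u\|_{L^2}\,\|\mu(t)^{1/2}u'\|_{L^2}.
\]
The propagator of \eqref{e:beta} is a tensor product $\mathcal U(t,s)\otimes\mathcal U'(t,s)$, where $\mathcal U$ is generated by $i(v\cdot D+g(D))-\gamma\mu$, and $\mathcal U'$ similarly. For a unit vector $u$, put $u_s=\mathcal U(t,s)^*u$. Then
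\[
\frac{d}{ds}\|u_s\|_{L^2}^2=2\gamma\|\mu(s)^{1/2}u_s\|_{L^2}^2,
\qquad\text{so}\qquad
\int_{-\infty}^t\|\mu(s)^{1/2}u_s\|_{L^2}^2\,ds\le\frac1{2\gamma}.
\]
The same holds for $u'_s=\mathcal U'(t,s)^*u'$. By Duhamel's formula, $\ip{\beta(t),u\otimes u'}=\int_{-\infty}^t\ip{R(s),u_s\otimes u_s'}\,ds$. Therefore
\begin{equation}\label{e:opnorm}
\|\beta(t)\|\le C/\gamma .
\end{equation}

\noindent\emph{Step 2: the dissipation.}
Let $s=(y-z)\cdot(v-v')/|v-v'|$ and $a=\pi+\arctan s$. Thus $1\le a\le5$ and $a'(s)=\ip{s}^{-2}$. We compute $\frac{d}{dt}\ip{a\beta,\beta}$ from \eqref{e:beta}, term by term.

The transport part $v\cdot\nabla_y+v'\cdot\nabla_z$ of $iH$ contributes $-|v-v'|\,\|\ip{s}^{-1}\beta\|_2^2$. The multipliers $g(D_y)$ and $h(D_z)$ contribute only through their commutators with $a$. They are convolutions with Schwartz functions, and
\[
|a(s)-a(s')|\le C\ip{s-s'}^3\ip{s}^{-1}\ip{s'}^{-1}.
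\]
By Young's inequality, their contribution is at most $C_0\|\ip{s}^{-1}\beta\|_2^2$, with $C_0$ depending only on $n$ and $\mathcal G$. The damping contributes at most $-2\gamma\ip{\mathsf M\beta,\beta}$. The source contributes at most $\|\ip{s}^{-1}\beta\|_2^2+25\|\ip{s}R\|_2^2$. With $\tilde\chi=\ip{\cdot}|\chi|$, the Cauchy--Schwarz inequality gives
\[
\ip{y-z}^2|R(t;y,z)|^2\le C\int|\varphi(t,x)|^2\,\tilde\chi(y-x)\,\tilde\chi(z-x)\,dx ,
\]
so $\int\|\ip{s}R\|_2^2\,dt\le Cm$.

Take $A=C_0+2$. Then the transport term absorbs the other multiples of $\|\ip{s}^{-1}\beta\|_2^2$, and integration in $t$ yields
\begin{equation}\label{e:diss}
\gamma\int_\R\ip{\mathsf M\beta,\beta}\,dt\le Cm .
\end{equation}

\noindent\emph{Step 3: duality.}
By \eqref{e:beta},
\[
\frac{d}{dt}\ip{e^{itH}S,\beta}=\ip{e^{itH}\dot S,\beta}+\ip{e^{itH}S,R}-\gamma\ip{e^{itH}S,\mathsf M\beta}.
\]
The left-hand side has integral zero, by \eqref{e:opnorm} and because $\|S(t)\|_1\to0$. The operator $X=e^{itH}S(t)$ is a contraction with frequencies in $B\times B$. Hence
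\[
\|\mu(t,y)^{1/2}X\|_2^2\le\|\mu(t)^{1/2}\one_B(D)\|_2^2=C\int\mu(t,y)\,dy ,
\]
and likewise in the variable $z$. Thus $\int\ip{\mathsf MX,X}\,dt\le Cm$. Combining this with \eqref{e:opnorm} and \eqref{e:diss}, we obtain
\[
\Big|\int f\bar\varphi\,\Big|\le C\gamma^{-1}\Var(S)+C\gamma^{1/2}m .
\]
By approximation, this holds for every measurable $\varphi$ with compact support and $|\varphi|\le1$.

Let $E$ be a bounded measurable subset of $\{|f|>r\}$. Take $\varphi=\one_Ef/|f|$ and $\gamma=cr^2$ with $c$ small. The last term is absorbed, and we get $|E|\le Cr^{-3}\Var(S)$. Since $|f|\le C$, integrating $6r^5|\{|f|>r\}|$ over $r$ proves the lemma.
\end{proof}

To add the wave packets, we use the case $p=6$ of the decoupling theorem \cite[Theorem 1.1]{BD}. It applies because $6\ge2(n+2)/n$. Let $0<\ell\le1$, and suppose that the functions $f_\iota$ on $\R^{1+n}$ have Fourier supports in the $O(\ell^2)$-neighborhoods of boundedly overlapping caps of diameter $O(\ell)$ on a fixed sphere, with boundedly many caps meeting any ball of radius $\ell$. Then, for every $\varsigma>0$,
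\[
\Big\|\sum_\iota f_\iota\Big\|_{L^6}\le C_\varsigma\,\ell^{-\frac n2+\frac{n+2}6-\varsigma}\Big(\sum_\iota\|f_\iota\|_{L^6}^2\Big)^{1/2}.
\]
There are $O(\ell^{-n})$ caps. Taking $\varsigma=1/12$ and using H\"older's inequality, we get
\begin{equation}\label{e:dec}
\Big\|\sum_\iota f_\iota\Big\|_{L^6}^6\le C\,\ell^{-4n+3/2}\sum_\iota\|f_\iota\|_{L^6}^6 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:ext}.]
Constants may depend on $K$. Extend $\kappa$ from a neighborhood of $K$ to a real function in $C_c^\infty(\R^n)$. Fix a real cutoff $\omega\in C_c^\infty(\R^n)$ equal to $1$ on $B$. By Taylor's theorem, the functions
\begin{equation}\label{e:phases}
p\longmapsto\omega(p)\,\ell^{-2}\big(\kappa(p_0+\ell p)-\kappa(p_0)-\ell\,p\cdot\nabla\kappa(p_0)\big),\qquad p_0\in K,\ 0<\ell\le1,
\end{equation}
form a bounded subset $\mathcal G$ of the Schwartz space. Let $A$ be the corresponding constant in Lemma~\ref{l:trans}.

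\smallskip
\noindent\emph{Step 1: decomposition.}
For $j\ge0$, consider the pairs $(\tau,\tau')$ of dyadic cubes of side $\ell=2^{-j}$ that both meet $K$. Call a pair \emph{close} if $\dist(\tau,\tau')\le A\ell$. Call it \emph{separated} if it is not close but the parents form a close pair. Write $X^{\tau\tau'}=\one_\tau(D_y)\one_{\tau'}(D_z)X$, and let $\Pi_jX$ be the sum of $X^{\tau\tau'}$ over the close pairs. On kernels with frequencies in $K\times K$, the map $\Pi_0$ is the identity, and $\Pi_{j-1}-\Pi_j$ is the sum over the separated pairs of side $2^{-j}$.

For close or separated pairs, the offset between $\tau$ and $\tau'$ takes boundedly many values. For each offset, the blocks $X^{\tau\tau'}$ have mutually orthogonal domains and mutually orthogonal ranges, so their trace norms add up to at most $\|X\|_1$. Consequently, for each $j$,
\begin{equation}\label{e:pinch}
\sum_{(\tau,\tau')\text{ close or separated}}\Var(S^{\tau\tau'})\le C\Var(S).
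\end{equation}

Fix a Schwartz function $\psi\ge0$ on $\R$ with $\int\psi=1$ and $\operatorname{supp}\hat\psi\subset[-1,1]$. Let $S_j$ be the convolution of $S$ with $4^{-j}\psi(4^{-j}t)$. It is again a path, and convolution does not increase variation. We have the telescoping identity
\begin{equation}\label{e:tele}
S=(S-S_0)+\sum_{j=1}^J\Big[\Pi_j(S_{j-1}-S_j)+(\Pi_{j-1}-\Pi_j)S_{j-1}\Big]+\Pi_JS_J .
\end{equation}
Since $S$ has compact support, $\sup_t\|S_J(t)\|_2\to0$ as $J\to\infty$. So $F[\Pi_JS_J]\to0$ uniformly. Let $F_j$ be the image under $F$ of the $j$-th bracket in \eqref{e:tele}. Then $F_j=\sum f_{\tau\tau'}$, where
\[
f_{\tau\tau'}=F[(S_{j-1}-S_j)^{\tau\tau'}]\ \text{ for close pairs},\qquad
f_{\tau\tau'}=F[S_{j-1}^{\tau\tau'}]\ \text{ for separated pairs}.
\]

\noindent\emph{Step 2: a single pair.}
We claim that in both cases
\begin{equation}\label{e:pair}
\|f_{\tau\tau'}\|_{L^6}^6\le C\ell^{5n-2}\Var(S^{\tau\tau'}).
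\end{equation}

Suppose that $X$ has frequencies in $\tau\times\tau'$. Pairing $X$ with the reproducing kernels of $\tau$ and $\tau'$ gives $|X(y,y)|\le C\ell^n\|X\|$. The Fourier transform of $y\mapsto X(y,y)$ at $q$ is a constant times $\int_\tau\hat X(p,q-p)\,dp$. So the Plancherel and Cauchy--Schwarz inequalities give $\int|X(y,y)|^2dy\le C\ell^n\|X\|_2^2$. Since $\|X\|_2^2\le\|X\|\,\|X\|_1$, we get
\begin{equation}\label{e:fixed}
\int|X(y,y)|^6\,dy\le C\ell^{5n}\|X\|^5\|X\|_1 .
\end{equation}
Every path satisfies $\int\|S(t)-S(t-r)\|_1\,dt\le|r|\Var(S)$. Therefore
\[
\int\|(S_{j-1}-S_j)^{\tau\tau'}\|_1\,dt\le C\ell^{-2}\Var(S^{\tau\tau'}),
\]
and \eqref{e:fixed} proves \eqref{e:pair} for close pairs. The same argument with $\ell=1$ gives $\|F[S-S_0]\|_{L^6}^6\le C\Var(S)$.

For a separated pair, choose $p_0\in\tau\cap K$ and $q_0\in\tau'\cap K$, and define $\tilde S$ by
\[
S_{j-1}^{\tau\tau'}(t;y,z)=e^{i(p_0\cdot y+q_0\cdot z)}\,\ell^n\,\tilde S(\ell^2t;\ell y,\ell z).
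\]
Then $\tilde S$ is a path with frequencies in $B\times B$, and $\Var(\tilde S)\le\Var(S^{\tau\tau'})$. Moreover $|f_{\tau\tau'}(t,y)|=\ell^n|\tilde f(\ell^2t,\ell y)|$. Here $\tilde f$ is the function of Lemma~\ref{l:trans} for the path $\tilde S$, the phases \eqref{e:phases} at $p_0$ and $q_0$, and the velocities
\[
v=\ell^{-1}\nabla\kappa(p_0),\qquad v'=\ell^{-1}\nabla\kappa(q_0).
\]
Since $\nabla^2\kappa\le-I$ on the convex set $K$, we have $|v-v'|\ge|p_0-q_0|/\ell>A$. The lemma applies and gives \eqref{e:pair}.

\smallskip
\noindent\emph{Step 3: summation.}
The space-time Fourier transform of $f_{\tau\tau'}$ is supported in the closure of
\[
\big\{(\kappa(p)+\kappa(q)+r,\ p+q)\colon p\in\tau\cap K,\ q\in\tau'\cap K,\ |r|\le4\ell^2\big\}.
\]
Here $|p-q|\le C\ell$, so $\kappa(p)+\kappa(q)=2\kappa(\frac{p+q}2)+O(\ell^2)$. The set therefore lies within $O(\ell^2)$ of a cap of diameter $O(\ell)$ on the sphere of radius $2$, and the position of this cap determines $(\tau,\tau')$ up to boundedly many choices. By \eqref{e:dec}, \eqref{e:pair}, and \eqref{e:pinch},
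\[
\|F_j\|_{L^6}^6\le C\,2^{-j(n-1/2)}\Var(S).
\]
Since $n\ge1$, the norms $\|F_j\|_{L^6}$ are summable. The theorem follows from \eqref{e:tele} and Fatou's lemma.
\end{proof}

\section{Analysis of eigenvalue counts on a flat torus}\label{s:torus}
In this section $d\ge2$ and $\T_L^d=(\R/L\Z)^d$. Let $\calN(V)$ be the number of negative eigenvalues of $-\Delta-1+V$ on $\T^d_L$. All terms $o(L^d)$ refer to $L\to\infty$ and are uniform over the potentials considered. The main step is the following.

\begin{prop}\label{p:torus}
For every $\delta>0$ there is $\eta=\eta(d,\delta)\in(0,1)$ such that, for all real measurable $V$ with $|V|\le\eta$,
\[
\Big|\calN(V)-w_dL^d+\frac d2\,w_d\int V\Big|\le\delta\int|V|+o(L^d).
\]
\end{prop}

\subsection{A Pr\"ufer formula}
We use the classical matrix Pr\"ufer transformation; see \cite[Chapter 10]{Atkinson}.

\begin{lem}\label{l:Prufer}
Let $\kappa$ be a positive diagonal $r\times r$ matrix, let $Q$ be a bounded measurable Hermitian matrix function on $[0,L]$, and put $W=\kappa^{-1/2}Q\kappa^{-1/2}$. There is a Lipschitz family of unitary matrices $U(t)$ such that
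\begin{equation}\label{e:Riccati}
\dot U=i\kappa U+iU\kappa+\tfrac i2(U-I)W(U-I).
\end{equation}
The number of negative eigenvalues of $-\partial_t^2-\kappa^2+Q$, with periodic conditions, differs by at most $2r$ from
\begin{equation}\label{e:count}
\frac L\pi\tr\kappa-\frac1{2\pi}\int_0^L\tr W\,dt+\frac1{2\pi}\re\int_0^L\tr(WU)\,dt .
\end{equation}
\end{lem}

\begin{proof}
Solve $\ddot Y=(Q-\kappa^2)Y$ with $Y(0)=0$ and $\dot Y(0)=I$. Put $Z_\pm=\kappa^{-1/2}\dot Y\pm i\kappa^{1/2}Y$. The matrix $Y^*\dot Y$ is Hermitian, so
\[
Z_+^*Z_+=Z_-^*Z_-=\dot Y^*\kappa^{-1}\dot Y+Y^*\kappa Y>0 .
\]
Hence $U=Z_+Z_-^{-1}$ is unitary. The equations $\dot Z_\pm=\pm i\kappa Z_\pm+\frac1{2i}W(Z_+-Z_-)$ give \eqref{e:Riccati}. It follows that
\[
\frac{d}{dt}\arg\det U=-i\tr(U^*\dot U)=2\tr\kappa-\tr W+\re\tr(WU).
\]
So \eqref{e:count} is the total increment of the $r$ eigenphases of $U$, divided by $2\pi$.

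We have $U(0)=I$ and $\dim\ker(U(t)-I)=\dim\ker Y(t)$. By \eqref{e:Riccati}, the compression of $U(t)$ to $\ker(U(t_0)-I)$ equals that of $I+2i(t-t_0)\kappa$, up to $O(|t-t_0|^2)$. Thus the eigenvalues of $U$ cross $1$ only counterclockwise, and $\sum_{0<t<L}\dim\ker Y(t)$ differs from \eqref{e:count} by at most $r$. By the Morse index theorem, this sum is the number of negative Dirichlet eigenvalues. Periodic conditions add at most $r$ more.
\end{proof}

Write points of $\T_L^d$ as $(t,y)$ with $y\in\T_L^n$, $n=d-1$. We call the Fourier modes in $y$, indexed by $p\in\frac{2\pi}L\Z^n$, \emph{channels}. Let $P$ be the projection onto $O(L^n)$ channels, and assign to each a number $\kappa_p>0$. Take $\kappa=\operatorname{diag}(\kappa_p)$ and $Q(t)=PV(t,\cdot)P$. Splitting $V$ into its positive and negative parts, we find
\begin{equation}\label{e:traceW}
\tr W=\Theta\int V(t,y)\,dy,\qquad\|W\|_1\le\Theta\int|V(t,y)|\,dy,\qquad\Theta\coloneqq L^{-n}\sum_p\kappa_p^{-1}.
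\end{equation}
By Lemma~\ref{l:Prufer}, the number $\calN_P$ of negative eigenvalues of $-\partial_t^2-\kappa^2+PVP$ satisfies
\begin{equation}\label{e:crude}
\Big|\calN_P-\frac L\pi\sum_p\kappa_p\Big|\le\frac\Theta\pi\int|V|+O(L^n).
\end{equation}
For $\kappa_p=\kappa(p)$, the sums above are Riemann sums for parts of the integrals
\begin{equation}\label{e:integrals}
(2\pi)^{-n}\int_{|p|<1}\kappa(p)\,dp=\pi w_d,\qquad(2\pi)^{-n}\int_{|p|<1}\frac{dp}{\kappa(p)}=\pi d\,w_d .
\end{equation}

\subsection{Proof of Proposition~\ref{p:torus}}
Fix $\theta\in(0,\frac12)$. Constants $C$ depend only on $d$. Call a channel \emph{open} if $1-|p|^2\ge\theta^2$, \emph{closed} if $|p|^2-1\ge\theta^2$, and \emph{grazing} otherwise. Let $P_o,P_c,P_g$ be the corresponding projections. Let $\calN_o(V)$ and $\calN_g(V)$ count the negative eigenvalues of the compressions of $-\Delta-1+V$ to the open and to the grazing channels. Write $w_d=I_o+I_g$, by splitting the first integral in \eqref{e:integrals} at $\kappa(p)=\theta$.

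\smallskip
\noindent\emph{Step 1: separating the channels.}
Put $V'=4\theta^{-1/2}|V|$. By the Cauchy--Schwarz inequality,
\[
\pm(V-P_oVP_o)\le\theta^{1/2}P_o|V|P_o+P_gV'P_g+P_cV'P_c .
\]
Assume $4\eta\le\theta^{5/2}$. Then $V'\le\theta^2$, so $-\Delta-1-V'$ is nonnegative on the closed channels. Hence
\begin{equation}\label{e:split}
\calN_o\big(V+\theta^{1/2}|V|\big)+\calN_g(V')\ \le\ \calN(V)\ \le\ \calN_o\big(V-\theta^{1/2}|V|\big)+\calN_g(-V').
\end{equation}

\noindent\emph{Step 2: the grazing channels.}
We show that
\begin{equation}\label{e:graze}
I_gL^d-C\theta\int V'-o(L^d)\le\calN_g(V')\le\calN_g(-V')\le I_gL^d+C\theta\int V'+o(L^d).
\end{equation}
The integral of $|1-|p|^2|^{-1/2}$ over the grazing region is at most $C\theta$. Fix $\zeta\in(0,\theta)$. For the first inequality, keep only the channels with $\zeta\le\kappa(p)<\theta$ and apply \eqref{e:crude}. For large $L$ we have $\Theta\le C\theta$, and the leading term is at least $(I_g-C\zeta)L^d$.

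For the last inequality, write $P_g=P_1+P_2$, where $P_2$ corresponds to $|p|^2-1>\zeta^2$. We have $P_gV'P_g\le2P_1V'P_1+2P_2V'P_2$. On the range of $P_1$, replace $1-|p|^2$ by $\kappa_p^2=\max\{1-|p|^2,\zeta^2\}$, which lowers the operator. Again $\Theta\le C\theta$ for large $L$. By \eqref{e:crude}, this block has at most $(I_g+C\zeta)L^d+C\theta\int V'$ negative eigenvalues.

On the range of $P_2$, the operator $-\Delta-1$ is positive. Put $m_p=\sqrt{|p|^2-1}\in(\zeta,\theta)$. By the Birman--Schwinger principle, the number of negative eigenvalues of this block is at most
\[
2\tr\big(V'P_2(-\Delta-1)^{-1}P_2\big)=L^{-n}\sum_p\frac{\coth(m_pL/2)}{m_p}\int V'\le C\theta\int V'
\]
for large $L$. Since $\zeta$ is arbitrary, \eqref{e:graze} follows.

\smallskip
\noindent\emph{Step 3: the open channels.}
Let $\tilde V=V\pm\theta^{1/2}|V|$ and $m=\int|\tilde V|$. Apply Lemma~\ref{l:Prufer} with $\kappa_p=\kappa(p)$. By \eqref{e:traceW} and \eqref{e:integrals},
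\begin{equation}\label{e:open}
\calN_o(\tilde V)=I_oL^d-\Big(\frac d2\,w_d+O(\theta)\Big)\int\tilde V+\frac1{2\pi}\re\int\tilde VG+o(L^d).
\end{equation}
Here $G(t,\cdot)$ is the diagonal of the kernel of $\kappa^{-1/2}U(t)\kappa^{-1/2}$, viewed as an operator on $L^2(\T_L^n)$ that vanishes on the other channels. We claim that
\begin{equation}\label{e:back}
\Big|\int\tilde VG\Big|\le C_\theta\,\eta^{1/6}m+o(L^d).
\end{equation}

Fix $T\ge1$, and for $L\ge T$ divide $[0,L]$ into at most $2L/T$ intervals of length at most $T$. Consider one of them, $J$, and translate $t$ so that it starts at $0$. On $J$ put $S(t)=e^{-it\kappa}U(t)e^{-it\kappa}$. This is a contraction of rank $O(L^n)$, and \eqref{e:Riccati} gives $\|\dot S\|_1\le2\|W\|_1$.

Identify $L^2(\T^n_L)$ with the subspace $L^2([0,L]^n)$ of $L^2(\R^n)$, and extend $S(t)$ by zero on its complement. Continue $S$ linearly to $0$ over a unit interval on each side of $J$. The result is a compactly supported path, and by \eqref{e:traceW},
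\[
\Var(S)\le C\int_{J\times\T_L^n}|\tilde V|+CL^n .
\]

Choose an even function $b\in C_c^\infty(\{|p|<1\})$ equal to $\kappa^{-1/2}$ where $\kappa\ge\theta$. Let $E_t$ be the convolution kernel of $b(D)e^{it\kappa(D)}$ on $\R^n$, and let $E_t^L$ be its periodization. Both are even. For $t\in J$ and $y\in[0,L]^n$,
\[
G(t,y)=\iint E_t^L(y-y')\,S(t;y',z')\,E_t^L(y-z')\,dy'\,dz' .
\]
Replacing $E_t^L$ by $E_t$ turns $G$ into $F\coloneqq F[b(D_y)b(D_z)S]$. The functions $E_t$, $0\le t\le T$, form a bounded set in the Schwartz space. Thus $(E_t^L-E_t)(y-\cdot)$ has norm at most $C_{\theta,T}\ip{\dist(y,\partial[0,L]^n)}^{-2}$ in $L^2([0,L]^n)$. Since $\|S\|\le1$, the difference $|G-F|$ obeys a bound of the same form.

Apply Theorem~\ref{t:ext} to the path $\|b\|_\infty^{-2}\,b(D_y)b(D_z)S$ and sum over the intervals $J$. With $F$ defined on $[0,L]^d$ interval by interval, we obtain
\[
\int|F|^6\le C_\theta\big(m+L^d/T\big),\qquad\int|G-F|\le C_{\theta,T}L^{d-1}.
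\]
Since $|\tilde V|\le2\eta$, we have $\|\tilde V\|_{L^{6/5}}\le(2\eta)^{1/6}m^{5/6}$. H\"older's inequality gives
\[
\Big|\int\tilde VG\Big|\le C_\theta\,\eta^{1/6}\big(m+L^d/T\big)+C_{\theta,T}L^{d-1}.
\]
The constant $C_\theta$ does not depend on $T$, and $T$ is arbitrary. This proves \eqref{e:back}.

\smallskip
By \eqref{e:split}--\eqref{e:back}, the left-hand side in Proposition~\ref{p:torus} is at most
\[
\big(C\theta^{1/2}+C_\theta\,\eta^{1/6}\big)\int|V|+o(L^d).
\]
It remains to choose $\theta$ small and then $\eta$ small. \qed

\subsection{Proofs of Theorems~\ref{t:cost} and~\ref{t:uniform}}
We compare the Dirichlet-to-Neumann operator $|D|$ with the Laplacian.

\begin{lem}\label{l:sandwich}
Let $0\le\rho\le\frac32$ on $(\R/\Z)^d$, and put $V(x)=1-\rho(x/L)$ on $\T_L^d$. Then
\[
\calN(2V)\ \le\ \ind_{\mathrm T}(L\rho)\ \le\ \calN\Big(\frac{2V}{1+V}\Big).
\]
\end{lem}

\begin{proof}
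By scaling, the middle term counts the negative eigenvalues of $|D|-1+V$ on $\T_L^d$. The first inequality follows from $|p|-1\le\frac12(|p|^2-1)$.

For the second, write $u=v+v'$ with $v=2(1+|D|)^{-1}u$. On the Fourier side one checks that
\[
\ip{(|D|-1)u,u}=\tfrac12\ip{(-\Delta-1)v,v}+\ip{(|D|+1)v',v'}.
\]
Since $V>-1$, we have the pointwise bound $|v'|^2+V|v+v'|^2\ge\frac V{1+V}|v|^2$. Hence
\[
\ip{(|D|-1+V)u,u}\ge\tfrac12\Big\langle\Big(-\Delta-1+\frac{2V}{1+V}\Big)v,v\Big\rangle .
\]
The map $u\mapsto v$ is injective, so the inequality for the counts follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}.]
If $|V|\le\eta\le\frac12$, then
\[
\Big|\frac{2V}{1+V}-2V\Big|\le4\eta|V|,\qquad\big|(1-V)^d-1+dV\big|\le C\eta|V| .
\]
Apply Proposition~\ref{p:torus}, with a small multiple of $\delta$, to both sides of Lemma~\ref{l:sandwich}. For $\eta=\eta(d,\delta)$ small and $|\rho-1|\le\eta$, we get
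\[
\Big|\frac{\ind_{\mathrm T}(L\rho)}{w_dL^d}-\int\rho^d\Big|\le\delta\int|\rho-1|+o(1),
\]
uniformly in $\rho$. Now scale $\Omega$ so that $|\Gamma|=1$, and apply Lemma~\ref{l:transplant}(b) with $X=\Omega$, $Y=\mathrm T$, and a parameter $\delta'$. Composition with $\phi$ preserves both integrals and the bound $|\rho-1|\le\eta$. So the same estimate holds for $N(\lambda;\rho)$, with an additional error $C\delta'$ for $\lambda\ge\lambda_0(\Omega,\delta')$. Since $\delta'$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cost}.]
{\bf (1)} Let $\eta=\eta(d,\frac12)$ be as in Theorem~\ref{t:uniform}. For $\rho\in\calA_\alpha$, put $\rho'=1-\eta(1-\rho)$. Then $\rho\le\rho'\le1$, $|\rho'-1|\le\eta$, and $\int_\Gamma(1-\rho')=\eta\eps|\Gamma|$. Using $(\rho')^d\le\rho'$, we obtain, uniformly in $\rho$,
\[
N(\lambda;\rho)\le N(\lambda;\rho')\le w_d\lambda^d|\Gamma|\Big(1-\frac\eta2\,\eps+o(1)\Big).
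\]
By \eqref{e:limits} and \eqref{e:constants}, this is the lower bound with $c_d=\eta/2$. The upper bound is part of Theorem~\ref{t:Weyl}.

{\bf (2)} By Theorem~\ref{t:Weyl}, we may take $\Omega$ to be the unit disk, where $\sigma_k^W=k/2$. As in \cite{KOTV}, let $\Gamma_S$ consist of $2m$ arcs of length $\pi\alpha/m$, centered at the extrema of $\cos m\vartheta$. The restrictions of $r^m\cos m\vartheta$ to its $2m$ nodal sectors have disjoint supports. Each has Dirichlet energy $\pi/2$ and squared norm $(\pi\alpha+\sin\pi\alpha)/(2m)$ in $L^2(\Gamma_S)$. Hence $\sigma_{2m-1}(\Gamma_S)\le m\pi/(\pi\alpha+\sin\pi\alpha)$, and we let $m\to\infty$.

{\bf (3)} Let $\rho\in\calA_\alpha$ on the torus, and let $V$ be as in Lemma~\ref{l:sandwich}. Keep only the open channels. By \eqref{e:crude} and \eqref{e:integrals},
\[
\ind_{\mathrm T}(L\rho)\ge\calN_o(2V)\ge(I_o-2d\,w_d\,\eps)L^d-o(L^d).
\]
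Letting $\theta\to0$ gives $a_-\ge w_d(1-2d\eps)$, which is the upper bound by \eqref{e:constants}. The lower bound is part of Theorem~\ref{t:Weyl}.
\end{proof}

\appendix
\section{A lower bound for the spectral shift function}\label{a:ssf}
We pass from the torus to $\R^d$ by the standard comparison of heat traces.

\begin{proof}[Proof of Theorem~\ref{t:ssf}.]
For large $\ell$, let $V_\ell$ be the sum of the disjointly supported translates of $V$ by $\ell\Z^d$. Let $N_\ell$ be the integrated density of states of $H_\ell=-\Delta+V_\ell$, and put
\[
\xi_\ell(E)=\ell^d\big(w_dE^{d/2}-N_\ell(E)\big)\ge0 .
\]
For almost every $E$, the value $N_\ell(E)$ is the limit, as $j\to\infty$, of the number of eigenvalues below $E$ per unit volume on the torus of side $j\ell$.

Let $\eta$ be given by Proposition~\ref{p:torus} for $\delta=d\,w_d/4$. Replacing $V_\ell$ by the smaller potential $\eta\min\{V_\ell,E\}$ can only increase the number of eigenvalues below $E$. Dilate by $\sqrt E$ and apply the proposition with $L=j\ell\sqrt E$. Letting $j\to\infty$, we find
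\begin{equation}\label{e:xil}
\xi_\ell(E)\ge\frac{d\,w_d\,\eta}4\,E^{d/2-1}\int_{\R^d}\min\{V,E\}\,dx .
\end{equation}

For $s>0$,
\[
s\int_0^\infty e^{-sE}\xi_\ell(E)\,dE=\int_{[-\ell/2,\ell/2]^d}\big(e^{s\Delta}-e^{-sH_\ell}\big)(x,x)\,dx .
\]
For large $\ell$, the other translates of $\operatorname{supp}V$ lie at distance at least $\ell/4$ from this cube. By the Feynman--Kac formula, replacing $H_\ell$ by $H$ changes the right-hand side by $O_s(\ell^de^{-c\ell^2/s})$. It therefore converges to $\tr(e^{s\Delta}-e^{-sH})$ as $\ell\to\infty$. By the continuity theorem for Laplace transforms, the positive measures $\xi_\ell\,dE$ converge vaguely to $\xi\,dE$. Hence \eqref{e:xil} holds for $\xi$ almost everywhere.
\end{proof}

\end{document}
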